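# Learning Subspaces in Superposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block dictionary learning with dependent activations. Each data point is a sum of Gaussian vectors from $m$ unknown $d$-dimensional subspaces of $\mathbb R^n$, and the variances of the summands change from point to point in an unobserved way. Known guarantees need the summands to be few, independent, or of total dimension at most $n$. We give an algorithm that needs none of these. For random subspaces with $md\le n^{2-\gamma}$ and $d\le n^{1-\gamma}$, it recovers every subspace to any accuracy, for every pattern of variances with a nonsingular second moment matrix. Its running time is a fixed polynomial whose degree does not depend on $d$. When the activations are mutually exclusive, or independent and skewed, a variant recovers $n^{2-\gamma}$ subspaces of dimension up to $n/3$. The main step shows that trace minimization exactly undoes the symmetrization in the fourth moment of the data.

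## 1 Introduction

Block dictionary learning asks for a collection of subspaces, given only sums of vectors drawn from them [30]. A subspace may represent a group of image features [19], a sound source in a reverberant room [12], or a multidimensional feature of a language model [13]. A standard model takes the contribution of each subspace to be Gaussian, with a variance that depends on the data point. A zero variance means that the subspace is inactive. In applications the variances are dependent, since features occur together and in hierarchies. The dimensions of the subspaces also add up to more than the ambient dimension, so no linear map separates the contributions.

Algorithms with guarantees avoid one of these two difficulties. Sparse coding methods need the active directions of a point to span a small part of the space. Cumulant methods need independence. Methods that allow dependent variances need an invertible mixing matrix, or groups of points known to share their variances. To our knowledge, it was open whether an overcomplete family of subspaces can be learned in polynomial time from dense and arbitrarily dependent activations.

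**Our contributions:** We answer this question for random subspaces. Our algorithm has two steps: *(a)* Covariance Span Recovery (CSR) finds the linear span of the covariance matrices of the subspaces, and *(b)* Low-rank Basis Extraction (LBE) finds the individual covariances in that span. We prove a **recovery guarantee for arbitrary activations**. The variances may be chosen by an adversary who knows the subspaces, and all subspaces may be active in every point. We require only that no linear relation among the variances holds throughout the data. We also prove that **CSR succeeds for $n^{2-\gamma}$ subspaces of any dimension**. The exponent 2 cannot be improved.

| Method | Subspace dimension | Activations | Total active dimension |
|---|---|---|---|
| Subspace clustering [27], Gaussian mixtures [4, 15, 28] | large | one per point | $\le n$ |
| Dictionary learning [2, 3, 6, 24, 26] | 1 | sparse; weakly dependent or partly random | $<n$ |
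| Variance-dependent separation [20, 22] | 1 | dependent | $\le n$ |
| Fourth-order cumulants [11] | 1 | independent | $O(n^2)$ |
| **CSR+LBE** | $\le n^{1-\gamma}$ | arbitrary, nondegenerate | $n^{2-\gamma}$ |
| **CSR+Jennrich** | $\le n/3$ | independent, skewed | $n^{3-\gamma}/3$ |

*Table 1: Settings in which recovery is guaranteed. Here $\gamma>0$ is any constant. The assumptions on the dictionary differ between rows; ours is random.*

### 1.1 Related work

For $d=1$, Arora et al. [2] and Novikov and White [26] learn overcomplete dictionaries from random sparse supports. Barak et al. [6] and Ma et al. [24] allow weak correlations. Awasthi and Vijayaraghavan [3] raised the problem of arbitrary supports, and gave an algorithm when some of the samples have random supports. Hyvärinen and Hurri [20] and Kawanabe and Müller [22] separate sources with dependent variances when the mixing is invertible. Other methods use several labeled segments or domains [10, 29]. In our model each covariance is seen through a single sample.

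With one active subspace per point, the data form a mixture of Gaussians. Ge et al. [15] introduced the plan of finding the span of the covariances and then unfolding the higher moments. They handle $O(\sqrt n)$ smoothed components with six moments. Bafna et al. [4] reach $n/\mathrm{polylog}(n)$ components at that order, and higher moments allow more [4, 14].

The work closest to CSR is that of Taveira Blomenhofer [28], who finds the span by semidefinite programming over the Gram matrices of a quartic form. That paper proves success on typical parameter sets for $m\le n-1$, and gives evidence for $m=\Theta(n^2)$. We prove success up to $n^{2-\gamma}$ for a program of this kind.

For $d=1$, LBE is a version of the rank-one detector of [11]. The algebraic method of [21] finds matrices of rank $d$ in a subspace in time $n^{O(d)}$. Alternating projections were proposed for this task in [25].

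Our analysis uses an inexact dual certificate, as in low-rank matrix recovery [8, 16]. Related fourth-order objects were constructed for random quadratic equations in [18], using graph matrices [1]. Our Lemma B.4 combines the idea behind graph matrix bounds with nearly orthogonal bases of invariants, as in [23]. It lets us bound the certificate without expanding it.

### 1.2 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ for the operator, Frobenius and Schatten 4-norms. The symmetric $n\times n$ matrices form the space $\mathbb S$, and the traceless ones form $\mathbb S_0$. For a projector $P$, $P^\perp$ is the complementary projector.

The self-adjoint operators on $\mathbb S$ form the space $\mathbb O$. We identify them with 4-tensors, so that $X\otimes Y$ is the map $W\mapsto\langle Y,W\rangle X$. Let $X\vee Y=(X\otimes Y+Y\otimes X)/2$. The orthogonal projection $\mathrm{Sym}$ averages a tensor over all permutations of its indices. On $\mathbb O$,
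$$3\,\mathrm{Sym}=1+2\Gamma,\qquad\text{where}\quad \Gamma(X\vee Y):W\mapsto (XWY+YWX)/2 .$$
The letters $c,C$ denote positive constants that may change from line to line.

## 2 Algorithms

The subspace $\mathcal D_i$ is the range of a positive semidefinite matrix $\Sigma_i$ of rank $d$, and $P_i$ is its projector. We set $\Sigma_0=I/\sqrt n$ to represent noise. The data are independent points
$$y_t\sim\mathcal N(0,C_t),\qquad C_t=\sum_{i=0}^m v_{ti}\Sigma_i,\qquad t=1,\dots,N, \tag{1}$$
with unknown variances $v_{ti}\in[0,1]$. We consider two algorithms.

- **CSR+LBE** uses fourth moments and applies to arbitrary activations.
- **CSR+Jennrich** also uses sixth moments and applies to exclusive or independent activations.

### 2.1 Covariance Span Recovery (CSR)

The operator $T=\frac1N\sum_tC_t\otimes C_t$ is positive semidefinite, and its range is the span of the $C_t$. The data show only its symmetrization, because $\mathbb E\,y_t^{\otimes4}=3\,\mathrm{Sym}(C_t\otimes C_t)$. Since $T$ has low rank, we look for the operator of least trace that has the observed symmetrization.

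> **Algorithm 1: CSR**
>
> **Input:** the points $y_t$, the number $m$, a tolerance $\eta$.
>
> 1. Set $\hat K=\frac1{3N}\sum_ty_t^{\otimes4}$.
> 2. Find $\hat T\in\mathbb O$ of least trace such that $\hat T\succeq0$ and $\|\mathrm{Sym}\,\hat T-\hat K\|_F\le\eta$.
> 3. Compress $\hat T$ to $\mathbb S_0$, and take its top $m$ orthonormal eigenvectors $\hat W_1,\dots,\hat W_m$.
>
> **Output:** these matrices, and $\hat{\mathcal L}=\mathrm{span}\{I,\hat W_1,\dots,\hat W_m\}$.

### 2.2 Low-rank Basis Extraction (LBE)

A matrix of rank $d$ and unit Frobenius norm has $\operatorname{tr}X^4\ge1/d$, while a matrix with a flat spectrum has $\operatorname{tr}X^4$ of order $1/n$. LBE uses this quartic form to locate the $\Sigma_i$ roughly. It then removes the remaining error by alternating projections.

> **Algorithm 2: LBE**
>
> **Input:** the output of CSR, the dimension $d$, the tolerance $\eta$.
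>
> 1. Form the $m^2\times m^2$ matrix $\hat Q_{(i,i'),(j,j')}=d\operatorname{tr}(\hat W_i\hat W_j\hat W_{i'}\hat W_{j'})$.
> 2. Apply orthogonal tensor decomposition (Fact B.5a) to $\hat Q$, obtaining $m$ unit vectors.
> 3. For each such vector $u$, set $X=\sum_ju_j\hat W_j$. Repeat $C\log(1/\eta)$ times: replace $X$ by its best approximation of rank $d$, and project the result onto $\hat{\mathcal L}$.
>
> **Output:** for each $X$, the span of its $d$ leading singular vectors.

### 2.3 Decomposing the sixth moment

Once the span is known, the sixth moment can be unfolded by linear algebra. Among tensors $Z\in\hat{\mathcal L}^{\otimes3}$ that are symmetric in the three factors, CSR+Jennrich minimizes
$$\Big\|\mathrm{Sym}\,Z-\frac1{15N}\sum_ty_t^{\otimes6}\Big\|_F .$$
The minimizer estimates $\frac1N\sum_tC_t^{\otimes3}$. For independent activations we center it, using $\hat T$ and the sample covariance.

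We then compress the tensor to $\mathbb S_0^{\otimes3}$ and run Jennrich's algorithm (Fact B.5b). From each resulting matrix we subtract its median eigenvalue times $I$, and we output the span of the $d$ leading singular vectors. For $d<20$ we run LBE instead.

## 3 Theoretical results

### 3.1 Statistical model

The dictionary consists of blocks $A_1,\dots,A_m\in\mathbb R^{n\times d}$ with iid standard Gaussian entries, and
$$\Sigma_i=\frac{A_iA_i^\top}{n\sqrt d}.$$
Thus the subspaces are independent and uniformly random. The variances are chosen after the dictionary, and the points are then drawn from (1). The noise levels $v_{t0}\in[0,1]$ are arbitrary. The other variances enter through the matrix
$$M=\Big(\frac1N\sum_tv_{ti}v_{tj}\Big)_{1\le i,j\le m}.$$
We assume $M\succeq\lambda I$, and that $m$, $d$ and $\lambda$ are known. Some such condition is needed: if $v_{t1}=v_{t2}$ for all $t$, the data depend on $\Sigma_1$ and $\Sigma_2$ only through their sum.

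### 3.2 Main theorems

In each theorem $\gamma>0$ is fixed and $n\ge n_0(\gamma)$. With probability at least $1-n^{-10}$ over the dictionary, the conclusion holds for all choices of the variances. The exponent $C_0$ is an absolute constant. We say that an algorithm *recovers the subspaces to accuracy* $\delta\in(0,1)$ if, with probability at least $0.99$, its outputs satisfy $\max_i\|\hat P_i-P_i\|\le\delta$ after reordering.

**Theorem 3.1.** *Suppose that*
$$md\le n^{2-\gamma},\qquad d\le n^{1-\gamma},\qquad M\succeq\lambda I,\qquad N\ge\big(n/(\lambda\delta)\big)^{C_0}.$$
*Then CSR+LBE recovers the subspaces to accuracy $\delta$, in time polynomial in $N$.*

There is no sparsity condition, and the correlations need not be small. For variances in $\{0,1\}$, the condition on $M$ says that the incidence vectors of the subspaces are robustly linearly independent. One subspace may occur only together with another, and two subspaces may agree on all but a polynomially small fraction of the points.

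If the amplitudes fluctuate, the supports can be completely arbitrary. Indeed, let $v_{ti}=r_{ti}\mathbb I\{i\in S_t\}$ with iid $r_{ti}$, and let each $i$ lie in at least a fraction $q$ of the sets $S_t$. Then $\mathbb EM\succeq q\operatorname{Var}(r)I$.

With more structure in the activations, the number of subspaces need not decrease with $d$.

**Theorem 3.2.** *Suppose that $m\le n^{2-\gamma}$, $d\le n/3$ and $N\ge(n/(\lambda\delta))^{C_0}$. Suppose also that one of the following holds.*

*(a) Each vector $(v_{t1},\dots,v_{tm})$ has one nonzero entry, and $M\succeq\lambda I$.*

*(b) These vectors are iid with independent entries, and each entry has third central moment at least $\lambda$ in absolute value.*

*Then CSR+Jennrich recovers the subspaces to accuracy $\delta$, in time polynomial in $N$.*

Here the dictionary may have $n^{3-\gamma}/3$ columns. Part (a) finds the component subspaces of a centered Gaussian mixture with $n^{2-\gamma}$ components from six moments. The guarantees in [4, 15, 28] stop at about $n$ components at this order, although [4, 15] also cover smoothed instances, which we do not.

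Both theorems rest on the following one.

**Theorem 3.3.** *Suppose that $m\le n^{2-\gamma}$ and $d\le n$. Let $T\in\mathbb O$ be any positive semidefinite operator with range in $\mathrm{span}\{\Sigma_0,\dots,\Sigma_m\}$. If $\|\mathrm{Sym}\,T-\hat K\|_F\le\eta$, then the solution in step 2 of CSR satisfies $\|\hat T-T\|_F\le Cn\eta$. In particular, recovery is exact when $\eta=0$.*

The bound does not involve the condition number of $T$. This is why the dependence among the activations can be arbitrary.

The exponent 2 in the number of subspaces is optimal for arbitrary activations. To see this, let $m>n(n+1)/2$. Almost surely $\Sigma_1,\dots,\Sigma_{m-1}$ span $\mathbb S$. For any other block $\Sigma_m'$ we can then write $\Sigma_m=\Sigma'_m+\sum_{i<m}c_i\Sigma_i$. Choose variances with $M\succ0$, with $v_{ti}\in[1/3,2/3]$ for $i<m$, and with $v_{tm}$ small. Replacing $\Sigma_m$ by $\Sigma_m'$ and $v_{ti}$ by $v_{ti}+c_iv_{tm}$ preserves every $C_t$ and keeps $M$ nonsingular. Hence $\mathcal D_m$ is not identifiable.

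So the exponent in Theorem 3.1 is sharp for $d=n^{o(1)}$. For larger $d$ and arbitrary activations, we do not know whether the range $n^2/d<m<n^2$ is tractable.

## Appendix A. Discussion on implementation issues

We take $\eta=(\lambda\delta/n)^{C}$ for a large absolute constant $C$. The program in CSR has $O(n^4)$ variables. It suffices to solve it within $\eta$ of the optimal value, which changes only the constant in Theorem 3.3. The algorithms do not use $\gamma$. The polynomials of large degree that appear below occur only in the analysis.

## Appendix B. Proofs

### B.1 Proof outline

Let $B_0=I/\sqrt n$, and for $i\ge1$ let $B_i$ be the traceless part of $\Sigma_i$. Define
$$\mathcal L=\mathrm{span}\{B_0,\dots,B_m\},\qquad F=\sum_{i=0}^mB_i\otimes B_i,\qquad G=(\langle B_i,B_j\rangle)_{0\le i,j\le m},\qquad \epsilon=\frac{\sqrt m}n .$$
Let $\Pi$ be the projector of $\mathbb S$ onto $\mathcal L$. Let $\mathcal T=\{Z\in\mathbb O:\Pi^\perp Z\Pi^\perp=0\}$, with projector $\mathcal P Z=Z-\Pi^\perp Z\Pi^\perp$.

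Theorem 3.3 follows if some fully symmetric tensor acts as the identity on $\mathcal L$ and stays below the identity on $\mathcal L^\perp$. We start from a sum of one term per block, and correct it a bounded number of times. Each correction is small in Frobenius norm compared with $\sqrt m$. The symmetries of the model then force it to be small in operator norm, apart from a piece of bounded rank, which we cancel by hand.

We may assume $\gamma\le1/2$. We may also add independent blocks to the dictionary for the sake of the analysis. Theorem 3.3 and parts (a), (b), (c) and (e) of Lemma B.2 pass from a family of blocks to its subfamilies.

We write $X\lesssim Y$ if $\|X\|_{L^p}\le n^{o(1)}\|Y\|_{L^p}$ for every fixed $p\ge2$. We write $\tilde O(a)$ for a term whose norm is $\lesssim a$. Bounds by deterministic numbers are preserved under products, averages, and maxima over polynomially many terms. For a variable with polynomially bounded moments and $a\ge n^{-C}$, $X\lesssim a$ is equivalent to $\Pr\{X>n^ca\}=O(n^{-k})$ for all $c,k>0$. We use the two forms interchangeably.

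### B.2 Preliminary lemmas

For a standard Gaussian vector in a Euclidean space $\mathcal H$, let $I_j(f)$ be the contraction of a tensor $f$ with the $j$th Hermite tensor. All dimensions below are polynomial in $n$.

**Fact B.1.**

*(a) (Hypercontractivity.) A vector-valued polynomial $f$ of bounded degree in Gaussian variables satisfies $\|f\|_F\lesssim(\mathbb E\|f\|_F^2)^{1/2}$.*

*(b) (Matrix Rosenthal inequalities [9].) Independent random matrices $W_i$ satisfy*
$$\Big\|\sum W_i\Big\|\lesssim\Big\|\sum\mathbb EW_i\Big\|+\Big\|\sum\mathbb EW_iW_i^\top\Big\|^{1/2}+\Big\|\sum\mathbb EW_i^\top W_i\Big\|^{1/2}+\max_i\|W_i\| .$$
*If they are positive semidefinite, the two middle terms can be omitted.*

*(c) (Iterated Khintchine inequality [17, 5].) Let $f\in\mathbb R^a\otimes\mathbb R^b\otimes\mathcal H^{\otimes j}$, with $j$ bounded. Consider the flattenings of $f$ that put $\mathbb R^a$ in the rows, $\mathbb R^b$ in the columns, and each copy of $\mathcal H$ on either side. If all have norm at most $s$, then $\|I_j(f)\|\lesssim s$.*

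Part (c) is usually stated for $\langle f,g_1\otimes\dots\otimes g_j\rangle$ with independent Gaussian vectors $g_l$. Our form follows from Jensen's inequality, since conditioning this expression on $(g_1+\dots+g_j)/\sqrt j$ gives $j^{-j/2}I_j(f)$.

We next record estimates for one block $i\ge1$. A direct calculation gives $\mathbb EB_i=0$ and $\mathbb E\langle B_i,X\rangle^2\le2\|X\|_F^2/n^2$. Hence, for $X,Y$ independent of $A_i$,
$$|\langle B_i,X\rangle|\lesssim\|X\|_F/n,\qquad\|XB_iY\|_F\lesssim\|X\|_F\|Y\|_F/n. \tag{2}$$
Also $\mathbb E\|B_i\|_F^2=1+O(1/n)$, and the Gaussian Poincaré inequality gives $\|B_i\|_F^2=1+\tilde O(n^{-1/2})$.

The singular values of $A_i$ are $\sqrt n+\tilde O(\sqrt d)$. So $\sqrt d\,\Sigma_i$ and $\sqrt dB_i$ have eigenvalues $1+\tilde O(\sqrt{d/n})$ on $\mathcal D_i$, and $\sqrt dB_i$ is a scalar of size $\tilde O(d/n)$ on $\mathcal D_i^\perp$. It follows that
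$$\|B_i\|\lesssim d^{-1/2},\qquad\Big\|B_i-\frac{P_i}{\sqrt d}\Big\|_F\lesssim\sqrt{\frac dn},\qquad\Big\|B_i^2-\frac{P_i}d\Big\|+\Big\|B_i^3-\frac{B_i}d\Big\|_F\lesssim n^{-1/2}. \tag{3}$$

Let $K_i$ be the compression to $\mathbb S_0$ of the map $W\mapsto B_iWB_i$. Both $\|K_i\|_F$ and $|\operatorname{tr}K_i|$ are at most $\|B_i\|_F^2$. The space $\mathbb S_0$ is irreducible under rotations, so each $\mathbb EK_i^r$ is a scalar. Taking traces gives
$$\|\mathbb EK_i^r\|\lesssim n^{-2},\qquad r=1,\dots,4. \tag{4}$$

**Lemma B.2.** *Let $n\le m\le n^{2-\gamma}$ and $d\le n$.*

*(a) $\|G-I\|\lesssim\epsilon$ and $\|\sum_iB_i^2\|\lesssim m/n$.*

*(b) For $j\ge1$ and $Y\in\{P_j,\sqrt dB_j\}$, the map $x\mapsto Y\sum_{0\le i\le m,\,i\ne j}x_iB_i$ has norm $\lesssim\epsilon+\sqrt{d/n}$, from $\ell_2$ to the Frobenius norm.*

*(c) The block matrix with block $B_iB_j$ in position $(j,i)$ for $0\le i\ne j\le m$, and with zero diagonal blocks, has norm $\lesssim\epsilon$.*

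*(d) The largest eigenvalue of $\sum_{i\ge1}K_i$ is at most $1/d+\tilde O(\sqrt\epsilon)$.*

*(e) Let $Q_{(i,i'),(j,j')}=d\operatorname{tr}(B_iB_jB_{i'}B_{j'})$, with labels in $\{1,\dots,m\}$. If $d\epsilon^2\le1$, then $\|Q-\sum_i(e_i\otimes e_i)(e_i\otimes e_i)^\top\|\lesssim\epsilon\sqrt d$.*

In the next two lemmas $m=\lfloor n^{2-\gamma}\rfloor$. In particular $n\le m\le n^2$ and $n^{-1/4}\lesssim\epsilon$.

**Lemma B.3.** *Let $\mathcal S$ be the operator $3\,\mathcal P\,\mathrm{Sym}$ on $\mathcal T$. Every eigenvalue of $\mathcal S$ is within $\tilde O(\epsilon)$ of $\{1,\,1+2/d,\,1+4/d\}$.*

Call a function $R(A_1,\dots,A_m)\in(\mathbb R^n)^{\otimes k}$ *admissible* if it has the following three properties.

1. It is a polynomial whose degree is bounded in terms of $\gamma$.
2. It is unchanged when the blocks are permuted, or when a block is multiplied on the right by an orthogonal matrix.
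3. It satisfies $R(OA_1,\dots,OA_m)=O^{\otimes k}R(A_1,\dots,A_m)$ for all orthogonal $O$.

Write $|R|=(\mathbb E\|R\|_F^2)^{1/2}$. The next lemma is the key to the proof. Its constants depend on the degree.

**Lemma B.4.**

*(a) An admissible matrix $U$ satisfies $\|U\|\lesssim|U|/\sqrt n$.*

*(b) An admissible $R\in\mathbb O$ can be written as $R=R_1+\sum_{l\le C}U_l\vee V_l$, where $\|R_1\|\lesssim|R|/\sqrt m$, and $U_l,V_l\in\mathbb S$ are admissible with $|U_l||V_l|\le C|R|$.*

Finally, we use two known randomized polynomial-time algorithms. Each succeeds with probability at least $0.999$, and recovers vectors up to order and sign.

**Fact B.5.**

*(a) [24] Suppose that $\|Q-\sum_i(o_i\otimes o_i)(o_i\otimes o_i)^\top\|\le\tau$, where the $o_i$ form an orthonormal basis and $\tau$ is a small constant. Given $Q$, one can find all the $o_i$ to within $C\tau^{1/4}$.*

*(b) [7] Suppose that $b_1,\dots,b_m\in\mathbb R^{n^2}$ have Gram matrix between $I/2$ and $2I$, and that $w\le|w_i|\le1$. Given $\sum_iw_ib_i^{\otimes3}$ up to Frobenius error $(w\xi/n)^C$, one can find all the $b_i/\|b_i\|$ to within $\xi$.*

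Part (a) is the general decomposition theorem of [24] (Theorem 5.2), applied to the system $\|u\|^2=1$, $\langle u\otimes u,Q(u\otimes u)\rangle\ge1-\tau$. The $o_i$ satisfy this system, and it implies $\sum_i\langle o_i,u\rangle^4\ge1-2\tau$ by a sum-of-squares proof of degree 4.

### B.3 Proof of Theorem 3.3

We take $m=\lfloor n^{2-\gamma}\rfloor$.

**Step 1: A sufficient condition.** Suppose that a fully symmetric $\Lambda\in\mathbb O$ satisfies
$$\|\mathcal P(\mathrm{Id}-\Lambda)\|_F\le\tfrac1{100},\qquad\Pi^\perp\Lambda\Pi^\perp\preceq\tfrac34\Pi^\perp,\qquad\|\Lambda\|_F\le n. \tag{5}$$
Let $H=\hat T-T$ and $H_\perp=\Pi^\perp H\Pi^\perp=\Pi^\perp\hat T\Pi^\perp\succeq0$. Since $T$ is feasible, $\operatorname{tr}H\le0$ and $\|\mathrm{Sym}\,H\|_F\le2\eta$. Therefore
$$0\ge\operatorname{tr}H=\langle\mathrm{Id}-\Lambda,H\rangle+\langle\Lambda,\mathrm{Sym}\,H\rangle\ge\tfrac14\|H_\perp\|_F-\tfrac1{100}\|\mathcal PH\|_F-2n\eta .$$
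By Lemma B.3, $\mathcal S\succeq3/4$ with high probability. Hence
$$\|\mathcal PH\|_F\le2\|\mathrm{Sym}\,\mathcal PH\|_F\le4\eta+2\|H_\perp\|_F .$$
The two inequalities give $\|H\|_F\le Cn\eta$. It remains to construct $\Lambda$.

**Step 2: The starting tensor.** Let $\Phi(W)=\sum_{i\ge1}B_iWB_i$, and set
$$\Lambda_0=\frac{3d}{d+2}\sum_{i\ge1}\mathrm{Sym}(B_i\otimes B_i)=\frac d{d+2}\Big(\sum_{i\ge1}B_i\otimes B_i+2\Phi\Big).$$
This tensor is admissible, and $|\Lambda_0|\lesssim\sqrt m$. Since $\mathcal L^\perp\subset\mathbb S_0$, Lemma B.2d gives
$$\Pi^\perp\Lambda_0\Pi^\perp\preceq\Big(\frac2{d+2}+\tilde O(\sqrt\epsilon)\Big)\Pi^\perp. \tag{6}$$

Now fix $j\ge1$. By Lemma B.2a, $\sum_{i\ge1}\langle B_i,B_j\rangle B_i=B_j+\tilde O(\epsilon)$ in Frobenius norm. Conditionally on $B_j$, the second moment of $\sum_{i\ne j}K_i(B_j)$ is $\lesssim(m/n^2+m^2/n^4)\|B_j\|_F^2$, by (4). With (3), this shows that the traceless part of $\Phi(B_j)$ is $B_j/d+\tilde O(\epsilon)$. So the traceless part of $\Lambda_0(B_j)-B_j$ has Frobenius norm $\lesssim\epsilon$.

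The remaining components are controlled by $\Lambda_0(B_0)$, because $\Lambda_0$ is self-adjoint. Here
$$\|\Lambda_0(B_0)\|_F\le2\Big\|\sum_iB_i^2\Big\|\lesssim m/n=\epsilon\sqrt m .$$
Summing over the nearly orthonormal basis $(B_j)$ of $\mathcal L$, we obtain
$$\|\mathcal P(\mathrm{Id}-\Lambda_0)\|_F\lesssim\epsilon\sqrt m. \tag{7}$$

**Step 3: One correction.** We claim that for every admissible $E\in\mathbb O$ there is an admissible, fully symmetric $\Delta$ with
$$\|\mathcal P(E-\Delta)\|_F\lesssim\epsilon|E|,\qquad\|\Pi^\perp\Delta\Pi^\perp\|\lesssim|E|/\sqrt m,\qquad|\Delta|\lesssim|E|. \tag{8}$$

The projector $\Pi$ is not a polynomial, so we use $\tilde\Pi=\mathrm{Id}-(\mathrm{Id}-F)^r$. For a large constant $r$,
$$\|\tilde\Pi-\Pi\|\le\|G-I\|^r\lesssim n^{-10}.$$
Define $\tilde{\mathcal P}$ and $\tilde{\mathcal S}=3\tilde{\mathcal P}\,\mathrm{Sym}$ with $\tilde\Pi$ in place of $\Pi$. These operations preserve admissibility. In the estimates below, exchanging $\tilde\Pi$ and $\Pi$ costs $\tilde O(n^{-10}|E|)$, which is negligible.

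Let $q$ be the quadratic polynomial given by
$$1-sq(s)=(1-s)\Big(1-\frac s{1+2/d}\Big)\Big(1-\frac s{1+4/d}\Big).$$
Its coefficients are bounded, and Lemma B.3 gives $\|1-\mathcal Sq(\mathcal S)\|\lesssim\epsilon$. Thus $R=3\,\mathrm{Sym}\,q(\tilde{\mathcal S})\tilde{\mathcal P}E$ is admissible, with $|R|\lesssim|E|$ and $\|\mathcal P(E-R)\|_F\lesssim\epsilon|E|$.

Write $R=R_1+\sum_lU_l\vee V_l$ as in Lemma B.4b. Put $U_l'=(\mathrm{Id}-\tilde\Pi)U_l$ and $V_l'=(\mathrm{Id}-\tilde\Pi)V_l$, and define
$$\Delta=R-3\sum_l\mathrm{Sym}(U_l'\vee V_l')=R-\sum_lU_l'\vee V_l'-2J,\qquad J=\sum_l\Gamma(U'_l\vee V'_l).$$
The matrices $U_l',V_l'$ are admissible. By Lemma B.4a,
$$\|J\|\le\sum_l\|U_l'\|\|V_l'\|\lesssim|E|/n .$$
Up to negligible errors,
$$\Pi^\perp\Delta\Pi^\perp=\Pi^\perp(R_1-2J)\Pi^\perp\qquad\text{and}\qquad\mathcal P\Delta=\mathcal PR-2\mathcal PJ .$$
The first identity gives the second bound in (8). Since $\|\mathcal PJ\|_F\le2\sqrt{m+1}\,\|J\|\lesssim\epsilon|E|$, the second identity gives the first bound. The third bound follows from the definition of $\Delta$ and Fact B.1a.

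**Final step.** Apply Step 3 to $E_k=\tilde{\mathcal P}(\mathrm{Id}-\Lambda_k)$, and set $\Lambda_{k+1}=\Lambda_k+\Delta_k$. Stop at the first $k$ with $\epsilon^k\sqrt m\le1$. This takes $O(1/\gamma)$ rounds, so all degrees remain bounded.

By (7) and (8), $|E_k|\lesssim\epsilon^{k+1}\sqrt m$ in every round. Hence the final residual is $\tilde O(\epsilon)$. The corrections add $\tilde O(\epsilon)$ to the bound (6), in which $2/(d+2)\le2/3$. The final tensor has Frobenius norm $\lesssim\sqrt m$. So (5) holds with probability $1-n^{-\omega(1)}$. ∎

### B.4 Proof of Theorem 3.1

We apply Lemma B.2 to $\lfloor n^{2-\gamma}/d\rfloor\ge n$ blocks and restrict to the first $m$. With high probability, $\|G-I\|$ and the bounds in parts (b) and (e) are $o(1)$. We fix a dictionary for which these bounds, the estimates for single blocks, and Theorem 3.3 hold.

**Step 1: Accuracy of the span.** We have $\mathbb E\hat K=\mathrm{Sym}\,T$ and
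$$\mathbb E\|\hat K-\mathrm{Sym}\,T\|_F^2\le\max_t\mathbb E\|y_t\|^8/N\le n^C/N .$$
So the hypothesis of Theorem 3.3 holds with probability at least $0.999$.

The compression of $T$ to $\mathbb S_0$ is $\sum_{i,j\ge1}M_{ij}B_i\otimes B_j$. It has rank $m$, and its nonzero eigenvalues are at least $\lambda/2$. By the Davis–Kahan theorem, the $\hat W_i$ are within $\zeta=Cn\eta/\lambda$ of an orthonormal basis $(W_i)$ of $\mathrm{span}\{B_1,\dots,B_m\}$. The projector onto $\hat{\mathcal L}$ is likewise within $\zeta$ of $\Pi$.

**Step 2: Rough estimates.** The change of basis from $(B_i)_{i\ge1}$ to $(W_i)$ is within $o(1)$ of an orthogonal matrix in operator norm. By Lemma B.2e, $\hat Q$ satisfies the hypothesis of Fact B.5a with error $o(1)+n^C\zeta=o(1)$. The corresponding basis $(o_i)$ satisfies $\|\sum_j(o_i)_jW_j-B_i\|_F=o(1)$. Also $\|\Sigma_i-B_i\|_F=o(1)$.

So for each $i$, LBE starts one run within a small absolute constant of $\pm\Sigma_i$ in Frobenius norm.

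**Step 3: Contraction.** Consider this run, and write the current matrix as
$$X=a\Sigma_i+D,\qquad D=E+E',\qquad E\in\mathrm{span}\{B_j:0\le j\le m,\ j\ne i\},$$
where $\|E'\|_F\le C\zeta$. Suppose that $|a|\in[1/2,2]$. Lemma B.2b gives $\|P_iE\|_F=o(\|E\|_F)$. Lemma B.2e and $\|B_0\|_4^4=1/n$ give $\sqrt d\,\|E\|_4^2\le C\|E\|_F^2$.

Let $P$ project onto the $d$ leading singular vectors of $X$, and let $X'=X-P^\perp XP^\perp$. This is a best approximation of rank $d$ in every Schatten norm, so $\|X-X'\|_4\le\|D\|_4$. Since $P^\perp X'=0$, it follows that $\|aP^\perp\Sigma_i\|_4\le2\|D\|_4$. The nonzero eigenvalues of $\Sigma_i$ are $(1+o(1))/\sqrt d$, and $P$ and $P_i$ have the same rank. Hence
$$\|P-P_i\|_4\le2\|P^\perp P_i\|_4\le C\sqrt d\,\|D\|_4 .$$

Now $X'-a\Sigma_i=(D-P^\perp DP^\perp)-aP^\perp\Sigma_iP^\perp$. Hölder's inequality gives
$$\|X'-a\Sigma_i\|_F\le2\|P_iD\|_F+2\|P-P_i\|_4\|D\|_4+\frac C{\sqrt d}\|P^\perp P_i\|_4^2 .$$
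The right side is at most $o(\|E\|_F)+C\|E\|_F^2+Cn\zeta$.

**Final step.** The projection onto $\hat{\mathcal L}$ adds at most $C\zeta$ to the distance from $a\Sigma_i$. The matrix $\Sigma_i$ is within $o(1)$ of a unit vector orthogonal to all $B_j$ with $j\neq i$. So the new $E$ and the change in $a$ obey the last bound, up to a constant factor.

For a small enough starting error, both are at most $\|E\|_F/2+Cn\zeta$. By induction, $|a|$ stays in $[1/2,2]$, and the run ends with $\|D\|_F\le Cn\zeta$. Then $\|P-P_i\|\le Cn^2\zeta\le\delta$. ∎

### B.5 Proof of Theorem 3.2

In case (b) each entry has variance at least $\lambda$, because it lies in $[0,1]$. So $M\succeq\lambda I/2$ with high probability. For $d<20$ the claim now follows from Theorem 3.1 with $\gamma/2$ in place of $\gamma$. Let $d\ge20$. Step 1 of Section B.4 uses only Theorem 3.3 and Lemma B.2a, so it still applies.

**Step 1: The sixth moment can be unfolded.** For vectors $x_j,z_i\in\mathbb R^n$,
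$$\Big\langle\sum_jB_j\otimes x_j,\ \sum_iz_i\otimes B_i\Big\rangle=\sum_{i,j}z_i^\top B_jB_ix_j .$$
By (3) and Lemma B.2a,c, the cosine of the angle between $\mathcal L\otimes\mathbb R^n$ and $\mathbb R^n\otimes\mathcal L$ is at most $1/d+o(1)$.

Let $Z\in\mathcal L^{\otimes3}$ be symmetric in its three factors. Then $15\,\mathrm{Sym}\,Z$ is the sum of $Z$ and 14 permuted copies, one for each other matching of the six indices. Every other matching contains a pair that shares exactly one index with an original pair. Therefore
$$15\|\mathrm{Sym}\,Z\|_F^2=\langle Z,15\,\mathrm{Sym}\,Z\rangle\ge\big(1-14/d-o(1)\big)\|Z\|_F^2\ge\tfrac14\|Z\|_F^2 .$$
The same bound holds for $\hat{\mathcal L}$, with a smaller constant.

Since $\mathbb E\,y_t^{\otimes6}=15\,\mathrm{Sym}(C_t^{\otimes3})$, the least squares solution is within $n^C(\zeta+N^{-1/2})$ of $\frac1N\sum_tC_t^{\otimes3}$, with probability at least $0.999$.

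**Final step.** In case (a), the compression of this tensor to $\mathbb S_0^{\otimes3}$ is $\sum_iw_iB_i^{\otimes3}$, with $w_i=\frac1N\sum_tv_{ti}^3\ge\lambda^{3/2}$. In case (b), the centered and compressed tensor is within $n^CN^{-1/2}$ of such a sum, where $w_i$ is the third central moment of the $i$th entry.

Fact B.5b gives each $\pm B_i/\|B_i\|_F$ to within $c\delta/n$. Subtracting the median eigenvalue from $B_i$ gives $\Sigma_i$, and this operation is Lipschitz in operator norm. Since $d\le n/3$, the nonzero eigenvalues of $\Sigma_i$ are at least $c/\sqrt d$ with high probability. The Davis–Kahan theorem completes the proof. ∎

### B.6 Proof of Lemma B.4

Let $\mathcal H=\mathbb R^n\otimes\mathbb R^m\otimes\mathbb R^d$. An admissible $k$-tensor has a unique expansion $R=\sum_jI_j(f_j)$, where $f_j\in(\mathbb R^n)^{\otimes k}\otimes\mathcal H^{\otimes j}$ is symmetric in the copies of $\mathcal H$. We have $|R|^2=\sum_jj!\,\|f_j\|_F^2$. By uniqueness, each $f_j$ is invariant under the symmetries in the definition of admissibility.

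*A basis of invariants.* Take $k$ external vertices and $j$ internal vertices. A *diagram* consists of three things:

- a perfect matching of all the vertices;
- a partition of the internal vertices into classes of even size;
- for each class of size $s$, an element $\theta$ of a fixed orthonormal basis of the $O(d)$-invariant tensors in $(\mathbb R^d)^{\otimes s}$.

Its tensor is the product of $n^{-1/2}\sum_ae_a\otimes e_a$ over the matched pairs and of $m^{-1/2}\sum_ie_i^{\otimes s}\otimes\theta$ over the classes. It has norm one.

These tensors span the invariants. For the factors $\mathbb R^n$, this is the first fundamental theorem for the orthogonal group. For the other factors, an invariant tensor depends on the block labels only through their pattern of coincidences. For each pattern, it is a combination of products of one $O(d)$-invariant per class, which forces the classes to have even size. Inclusion–exclusion removes the requirement that different classes have different labels.

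The number of diagrams is bounded. Two of them have inner product at most $1/n$ in absolute value if their matchings differ, and at most $m^{-1/2}$ if their partitions differ. Otherwise distinct diagrams are orthogonal. So $f_j$ is a combination of diagrams with coefficients at most $C|R|$. It suffices to treat $I_j(f)$ for a single diagram $f$.

A *cut* divides the vertices into two sides. The corresponding flattening of $f$ is a Kronecker product over the pairs and classes. If the cut splits $a$ pairs and $b$ classes, its norm is at most $n^{-a/2}m^{-b/2}$.

*Proof of (a).* Let $k=2$, and take a cut that separates the external vertices. If it splits no class, then each side has an odd number of vertices, so it splits a pair. In either case the flattening has norm at most $n^{-1/2}$. Fact B.1c gives the claim.

*Proof of (b).* Let $k=4$, and consider the cuts with external vertices $1,2$ on the left and $3,4$ on the right. If such a cut splits no class, then it splits an even number of pairs. So a cut that splits anything has norm at most $\max(m^{-1/2},1/n)=m^{-1/2}$. If all of these cuts split something, Fact B.1c gives $\|I_j(f)\|\lesssim m^{-1/2}$, and we put this term into $R_1$.

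Otherwise, choose a cut that splits nothing and has a minimal left side. Then $f=g\otimes h$, where $g$ and $h$ are diagrams with two external vertices each. Let $U$ and $V$ be their Hermite contractions, which are admissible matrices with $|U|,|V|\le C$.

By the product formula for Hermite tensors, $U\otimes V-I_j(f)$ is a sum of boundedly many terms. In each term, a nonempty set of internal vertices of $g$ is contracted with internal vertices of $h$. Separating this set from the rest of $g$ splits something, by minimality of the left side. So that flattening of $g$ has norm at most $n^{-1/2}$, and the contracted tensor has Frobenius norm at most $n^{-1/2}$. Hence $|U\otimes V-I_j(f)|\le Cn^{-1/2}$.

We have obtained the decomposition up to an admissible remainder $R_2$ with $|R_2|\le C|R|/\sqrt n$. Apply the same argument to $R_2$. The new remainder has Frobenius norm $\lesssim|R|/n\le|R|/\sqrt m$, and we put it into $R_1$.

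Finally, average over the index symmetries of $\mathbb O$. This fixes $R$ and does not increase $\|R_1\|$. It turns $U\otimes V$ into the $\vee$-product of the symmetric parts of $U$ and $V$. ∎

### B.7 Proof of Lemma B.3

Let $Z\in\mathcal T$ have $\|Z\|_F=1$, and put $Y_j=(2-\Pi)Z(B_j)$. All the errors below are uniform in $Z$.

The self-adjoint part of $(2-\Pi)Z\Pi$ is $Z$, and that of $(2-\Pi)ZF$ is $\sum_jB_j\vee Y_j$. By Lemma B.2a, the two differ by $\tilde O(\epsilon)$ in Frobenius norm, and $\sum_j\|Y_j\|_F^2\lesssim1$. Lemma B.2c and (3) now give
$$\langle Z,\Gamma Z\rangle=\sum_{i,j}\operatorname{tr}(Y_jB_iB_jY_i)+\tilde O(\epsilon)=\frac1d\sum_{j\ge1}\|P_jY_j\|_F^2+\tilde O(\epsilon). \tag{9}$$
If $d>n^{1/4}$, the whole right side is $\tilde O(\epsilon)$, and we are done. So let $d\le n^{1/4}$.

Set $p_j=P_j/\sqrt d$ and $\mathcal V_j=\{X\in\mathbb S:P_j^\perp XP_j^\perp=0\}$. The quadratic form $\|P_jX\|_F^2$ depends only on the component of $X$ in $\mathcal V_j$. It is diagonal in an orthonormal basis $p_j,X_{j1},X_{j2},\dots$ of $\mathcal V_j$. Its eigenvalue is 1 on $p_j$, and $\omega_{jl}\in\{1,1/2\}$ on $X_{jl}$.

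By Lemma B.2a,b and (3),
$$\|\mathrm{Proj}_{\mathcal V_j}\Pi-p_j\otimes p_j\|\lesssim\epsilon. \tag{10}$$
Substituting into (9), and using $\|B_j-p_j\|_F\lesssim\epsilon$, we obtain
$$\langle Z,\Gamma Z\rangle=\frac1d\sum_{j\ge1}\Big[\langle Z,B_j\otimes B_j\rangle^2+\sum_l2\omega_{jl}\langle Z,\sqrt2\,B_j\vee X_{jl}\rangle^2\Big]+\tilde O(\epsilon). \tag{11}$$

The tensors paired with $Z$ in (11) lie in $\mathcal T$. We check that they are nearly orthonormal. A combination of them with a unit coefficient vector has the form $\sum_jB_j\vee W_j$, where
$$W_j=\alpha_jB_j+\sqrt2X_j,\qquad X_j\in\mathrm{span}_l\{X_{jl}\},\qquad\sum_j(\alpha_j^2+\|X_j\|_F^2)=1 .$$
Its squared norm is
$$\tfrac12\sum_{i,j}\langle B_i,B_j\rangle\langle W_i,W_j\rangle+\tfrac12\sum_{i,j}\langle B_i,W_j\rangle\langle B_j,W_i\rangle .$$
The first term is $\sum_j(\alpha_j^2/2+\|X_j\|_F^2)+\tilde O(\epsilon)$. By (10), $\|\Pi X_j\|_F\le\tilde O(\epsilon)\|X_j\|_F$. So the matrix $(\langle B_i,W_j\rangle)$ is within $\tilde O(\epsilon)$ of $\mathrm{diag}(\alpha)$ in Frobenius norm, and the second term is $\sum_j\alpha_j^2/2+\tilde O(\epsilon)$. The total is $1+\tilde O(\epsilon)$.

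Thus (11) shows that the eigenvalues of $\mathcal P\Gamma$ on $\mathcal T$ are within $\tilde O(\epsilon)$ of $\{0,1/d,2/d\}$. The claim follows because $\mathcal S=1+2\mathcal P\Gamma$. ∎

### B.8 Proof of Lemma B.2

We use two devices. The first is *decoupling*. A sum over $r$-tuples of distinct labels equals $r^r$ times the average, over all colorings of the labels with $r$ colors, of the sum over tuples whose $s$th label has color $s$. So it suffices to bound sums in which distinct labels range over disjoint sets.

The second is *peeling*. Let $\Psi$ be a linear map from $n\times n$ matrices to matrices, independent of the blocks in a set $J$. Let $\mathcal E$ be the standard basis of $\mathbb R^{n\times n}$, and let brackets denote matrices placed side by side. Then
$$\big\|[\Psi(B_j)]_{j\in J}\big\|\lesssim\epsilon\,\big\|[\Psi(E)]_{E\in\mathcal E}\big\|+\max_{j\in J}\|\Psi(B_j)\|. \tag{12}$$
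This is Fact B.1b for $\sum_j\Psi(B_j)\Psi(B_j)^\top$, since the covariance of $B_j$ is at most $2/n^2$ times the identity. Note also that $n^{-1/2}\le\epsilon$.

**(a)** Peeling with $\Psi(X)=X$ gives $\|\sum_iB_i^2\|\lesssim\epsilon^2n=m/n$. Peeling with $\Psi(X)=\mathrm{vec}(X)$ gives $\|G\|\lesssim1$.

The diagonal of $G$ is $1+\tilde O(n^{-1/2})$, and $B_0$ is orthogonal to the other $B_i$. For the remaining entries, decouple into sets $I,J$ and peel with $\Psi(X)=(\langle B_i,X\rangle)_{i\in I}$. The first term in (12) is at most $\epsilon\|G\|^{1/2}$. The second is $\lesssim\sqrt m/n$, by (2).

**(b)** Peel with $\Psi(X)=\mathrm{vec}(YX)$. We have $\|Y\|\lesssim1$, and $\|YB_i\|_F\lesssim\sqrt{d/n}$ by (2). The last bound also holds for $i=0$.

**(c)** The block row and block column with label 0 have norm at most $\|\sum_iB_i^2\|^{1/2}/\sqrt n\lesssim\epsilon$. Decouple the other labels into $i\in I$ and $j\in J$. Peel over $I$, taking $\Psi(X)$ to be the block column $(XB_j)_{j\in J}$.

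The rows of $[\Psi(E)]_E$ have Gram matrix $(\langle B_j,B_{j'}\rangle)\otimes I$, whose norm is $\lesssim1$. Next, $\|\Psi(B_i)\|=\|[B_jB_i]_{j\in J}\|$. A second peeling, with $X\mapsto XB_i$, bounds this by $\epsilon\|B_i\|_F+\max_j\|B_jB_i\|\lesssim\epsilon$.

**(d)** Write $K_I=\sum_{i\in I}K_i$, and let $K$ be the full sum. By (4) and Fact B.1, $\|K_I\|\lesssim1$ and $\|K_I\|_F\lesssim\sqrt m$. We expand
$$K^2-K/d=\sum_i(K_i^2-K_i/d)+\sum_{i\ne j}K_iK_j .$$

The map $W\mapsto B_iWB_i$ is within $\tilde O(n^{-1/2})$ of $W\mapsto P_iWP_i/d$ in operator norm. It sends $B_0$ to a matrix of Frobenius norm $\lesssim n^{-1/2}$. Hence $\|K_i^2-K_i/d\|\lesssim n^{-1/2}$. By (4) and Fact B.1b, the first sum is $\tilde O(\epsilon)$.

Decoupling reduces the second sum to $\sum_{j\in J}K_IK_j$. Conditionally on $K_I$, (4) gives $\|K_IK_j\|_F\lesssim\|K_I\|_F/n\lesssim\epsilon$. It also bounds the mean and variance terms in Fact B.1b by $\tilde O(\epsilon)$.

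So every eigenvalue $\mu$ of $K$ satisfies $|\mu(\mu-1/d)|\lesssim\epsilon$, which proves the claim.

**(e)** The matrix $Q$ is symmetric, and it is unchanged by exchanging $i$ with $i'$ or $j$ with $j'$. We split it according to which of the four labels coincide. Up to these symmetries there are six cases.

1. *All labels are equal.* The entries are $d\operatorname{tr}B_i^4=1+\tilde O(\sqrt{d/n})$. They give the main term.

2. *Exactly three labels are equal.* By (2) and (3), $|d\operatorname{tr}(B_i^3B_j)|\lesssim1/n$. Each row has at most $m$ such entries and each column has at most one, or the reverse. The norm is $\lesssim\epsilon$.

3. *$i=j\ne i'=j'$.* This part is diagonal, with entries $d\|B_iB_{i'}\|_F^2\lesssim d/n$.

4. *$i=j$, with no other coincidence.* This part is block diagonal. Its $i$th block is the Gram matrix of $(\sqrt dB_iB_l)_{l\ne i}$ with the diagonal removed. By (b), the norm is $\lesssim\epsilon^2+d/n$.

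5. *$i=i'\ne j=j'$.* Put $X=B_i$, $A=A_j$ and $s=\|A\|_F^2/n=d+\tilde O(1)$. Then
$$n^2d\operatorname{tr}(XB_jXB_j)=\|A^\top XA\|_F^2-2s\|XA\|_F^2+s^2\|X\|_F^2 .$$
Condition on $X$. Since $\sqrt d\,\|X^2\|_F\lesssim1$, we have $\|XA\|_F^2=d\|X\|_F^2+\tilde O(1)$. The first term on the right has mean $d(d+1)\|X\|_F^2$. Its gradient has norm at most $4\|XA\|\|A^\top XA\|_F\lesssim d$, because $\|XA\|\lesssim\|X\|_F+\sqrt d\,\|X\|\lesssim1$. The terms of order $d^2$ cancel, so the Poincaré inequality shows that the right side is $\tilde O(d)$. This part is therefore an $m\times m$ matrix with entries $\tilde O(d/n^2)$, and its norm is $\lesssim d\epsilon^2$.

6. *$j\ne j'$, and both differ from $i$ and $i'$.* After decoupling, these parts are submatrices of $d\,R(B_J,B_{J'})$, for disjoint sets $I,J,J'$. Here $R(\mathcal X,\mathcal Y)$ has rows $(i,i')\in I^2$, columns $(X,Y)\in\mathcal X\times\mathcal Y$, and entries $\operatorname{tr}(B_iXB_{i'}Y)$.

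   Up to transposing its outputs, $R(B_J,\mathcal E)^\top$ sends $z$ to the matrices $\sum_iB_iB_jY_i$ for $j\in J$, where $Y_i=\sum_{i'}z_{ii'}B_{i'}$. By (a) and (c), its norm is $\lesssim\epsilon$. The same holds for $R(\mathcal E,B_{J'})$. By (2), each entry of $R(B_J,B_{J'})$ is $\tilde O(n^{-2})$, so each column has norm $\lesssim\epsilon^2$. Peeling over $J'$ and then over $J$ gives
$$\|R(B_J,B_{J'})\|\lesssim\epsilon\|R(B_J,\mathcal E)\|+\epsilon\|R(\mathcal E,B_{J'})\|+\epsilon^2\lesssim\epsilon^2 .$$

Since $d/n\le d\epsilon^2\le1$, all the error terms are $\lesssim\epsilon\sqrt d$. ∎
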